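\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\x}{{\bm x}}
\newcommand{\Ddim}{\operatorname{Ddim}}

\title{A Short Proof of the Convergence Theorem for MDL Learning\\ Based on Descriptive Dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider how fast the minimum description length (MDL) learning algorithm converges when its output is a normalized maximum likelihood distribution. Yamanishi and Hirai showed that the rate is determined by the \emph{descriptive dimensionality} (Ddim) of the true model class. Their proof inscribes hyper-rectangles in Fisher ellipsoids, invokes Rissanen's expansion of the parametric complexity, and integrates a tail bound. We give a self-contained proof that needs none of these steps. A closed cycle of three counting inequalities determines the parametric complexity, up to a constant factor, and Ddim at the same time. One further inequality gives the rate both in probability and in expectation. The proof also covers discrete data and parameter sets with boundary, for which the maximum likelihood estimator need not have a density.
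\end{abstract}

\noindent\textbf{Keywords:} minimum description length principle, descriptive dimension, normalized maximum likelihood, model selection, rate of convergence

\section{Introduction}

\subsection{Motivation}

The subject of this paper is the link between the dimensionality of a model class and the speed at which it can be learned. Yamanishi and Hirai \cite{YH} detect early signs of model changes by monitoring a real-valued index, the \emph{descriptive dimensionality} (Ddim). It is defined from the number $m_n$ of Kullback--Leibler (KL) balls needed to account for the parametric complexity $C_n$ of the class.

The theoretical support for this index is their Theorem~3. For a sample of size $n$ from a class $\cP^*$, the Bhattacharyya distance between the truth and the output of the MDL learning algorithm exceeds $\epsilon$ with probability $O(n^{\Ddim(\cP^*)/4}e^{-n\epsilon})$. When the class is drawn at random, the expected distance is at most of order $(\log n)/n$ times the average Ddim. This result rests on their Theorems~1 and~2, which compare $m_n$ with $C_n$ and evaluate Ddim.

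Our purpose is to prove Theorem~3, including these two supporting theorems, by elementary means. The idea is to avoid evaluating $C_n$ and $m_n$ separately. For a class with $k$ parameters we show that
\begin{equation}\label{cycle}
n^{k/2}\ \lesssim\ C_n\ \lesssim\ m_n\ \lesssim\ n^{k/2}.
\end{equation}
The three inequalities come from a packing, a two-point test and a covering. Since the chain ends where it starts, the reverse inequalities need no proof.

\subsection{Related Work}

Ddim was introduced by Yamanishi \cite{Y19}, in a preliminary version of \cite{YH}. We know of no proof of the full theorem outside these two papers. In \cite{YH}, $m_n$ is compared with $C_n$ by replacing KL balls with ellipsoids and computing the volumes of the largest inscribed hyper-rectangles, following \cite{R12}. The size of $C_n$ is then taken from Rissanen's asymptotic expansion \cite{R96,R12}.

The probabilistic part of the theorem belongs to the theory of Barron and Cover \cite{BC} and Yamanishi \cite{Y92}. The shortest general argument we know is that of Li \cite{Li}, as presented by Brinda and Klusowski \cite{BK}; see also \cite{Zhang,Nembe}. It applies the inequalities of Markov and Jensen to a sum of normalized square-root likelihood ratios. In the present setting it gives bounds in terms of $C_n$, and leaves the relation between $C_n$ and Ddim to be established.

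The individual tools we use are classical. Packing with disjoint events defined by an estimator goes back to Rissanen's lower bound on codelength \cite{R86}, and the reading of $C_n$ as a count of distinguishable distributions appears in \cite{MBP}. Bounds on $C_n$ through covering numbers are given in \cite{OH} and, for Gaussian location models, in \cite{Mourtada}. Our testing step is the data processing inequality for a single event \cite{CT}. Inequality \eqref{key} below is the Bhattacharyya bound on an error probability \cite{Kailath}, and a form of it also occurs in \cite{YH}. The entropy bound that we read off from it is essentially Corollary~II.13 of \cite{BK}, obtained there by choosing a pseudo-penalty.

\subsection{Significance of This Paper}

The contributions are the following.

\smallskip\noindent
(1) \emph{One counting argument for both parametric complexity and Ddim.} The cycle \eqref{cycle} replaces the ellipsoids, the hyper-rectangles and Rissanen's expansion. This is the main simplification. The argument also explains why distant parameters cannot lie in a small KL ball, which a local Taylor expansion does not show.

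\smallskip\noindent
(2) \emph{One inequality for both rates.} We bound the probability that each candidate is selected. Summing the bound gives the rate in probability, and taking its logarithm gives the rate in expectation. No exponential moment or tail integral is formed. The saving here is smaller, since the known arguments for this part were already short.

\smallskip\noindent
(3) \emph{Less dependence on the Gaussian approximation.} Only the orders of magnitude of its width and height are used. The theorem therefore extends to models in which the approximation does not hold as a statement about densities.

\smallskip
Sec.~2 recalls Ddim and states the two supporting theorems. Sec.~3 states the convergence theorem, and Sec.~4 concludes. Theorems are numbered as in \cite{YH}. The proof consists of Lemma~\ref{lem} and Appendices A and B. Appendix C proves two supplements on the scope of the hypotheses.

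\section{Descriptive Dimensionality}

\subsection{NML and Parametric Complexity}

Let $\cP$ be a class of distributions of a sample $\x=x_1,\dots,x_n$. Sums over $\x$ stand for integrals when the data are continuous, and logarithms are natural. We write $a\lesssim b$ for $a=O(b)$ as $n\to\infty$, and $a\asymp b$ when also $b\lesssim a$.

\begin{definition}[\cite{Shtarkov}]
The \emph{parametric complexity} of $\cP$, before taking its logarithm, and the \emph{normalized maximum likelihood} (NML) distribution are
\[
C_n(\cP)=\sum_{\x}\max_{p\in\cP}p(\x),\qquad
p_{\rm NML}(\x;\cP)=\frac{\max_{p\in\cP}p(\x)}{C_n(\cP)}.
\]
\end{definition}

Throughout, the NML distributions are assumed to exist, that is, $C_n<\infty$.

Let $\cP_k=\{p_\theta:\theta\in\Theta\}$ be a $k$-dimensional parametric class, so that $k\ge1$ and $\Theta\subset\mathbb R^k$ has an interior point. Write $P_\theta$ for probability under $p_\theta$, write $\hat\theta$ for the maximum likelihood estimator, and let $g(\cdot,\theta)$ be its density or mass function under $p_\theta$. The \emph{weight} of a set $A\subset\mathbb R^k$ is its contribution to $C_n$:
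\begin{equation}\label{weight}
\mu_n(A)=\sum_{\x:\,\hat\theta(\x)\in A}p_{\hat\theta(\x)}(\x).
\end{equation}
Thus $\mu_n$ is a measure on $\Theta$ of total mass $C_n$. In \cite{YH} the samples are grouped by the value of $\hat\theta$, and the weight is written as $\int_A g(t,t)\,dt$. See \cite{SFY} for this notation in the continuous case.

\subsection{Definition of Descriptive Dimensionality}

Let $B(\theta,r)$ denote the closed Euclidean ball. The normalized KL divergence and the KL balls are
\[
d_n(\theta,t)=\frac1n\sum_{\x}p_\theta(\x)\log\frac{p_\theta(\x)}{p_t(\x)},\qquad
D_\epsilon(\theta)=\{t\in\Theta:d_n(\theta,t)\le\epsilon^2\}.
\]

\begin{definition}[\cite{Y19,YH}]
Let $m_n(\epsilon:\cP_k)$ be the least size of a set $S\subset\Theta$ such that
\begin{equation}\label{admissible}
C_n(\cP_k)\le\sum_{\theta\in S}\mu_n(D_\epsilon(\theta)).
\end{equation}
The \emph{descriptive dimension} is the following limit, taken at the scale $n\epsilon^2\asymp1$:
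\[
\Ddim(\cP_k)=\lim_{\epsilon\to0}\frac{\log m_n(\epsilon:\cP_k)}{\log(1/\epsilon)}.
\]
For a finite family $\cF$ of classes with a prior $\pi$, the value assigned to the \emph{model fusion} is
\[
\Ddim(\cF^\odot)=\sum_{\cP\in\cF}\pi(\cP)\Ddim(\cP).
\]
\end{definition}

Two assumptions are made in \cite{YH}. The first is that $p_\theta$ is three times continuously differentiable in $\theta$, and the proof there takes the third derivatives of the log-likelihood (per observation) to be bounded. The second is the central limit theorem for $\hat\theta$, together with the approximation
\begin{equation}\label{clt}
g(t,\theta)\simeq\phi_\theta(t):=\Big(\frac n{2\pi}\Big)^{k/2}|I_n(\theta)|^{1/2}
e^{-n(t-\theta)^\top I_n(\theta)(t-\theta)/2},
\end{equation}
where $I_n$ is the Fisher information matrix per observation.

These assumptions are applied at all centers at once, so they have to hold uniformly in $\theta$. This is left implicit in \cite{YH}. We read them as uniform, with the eigenvalues of $I_n(\theta)$ bounded away from $0$ and $\infty$. Proposition~\ref{noeigen} treats the case without these eigenvalue bounds. We need only three consequences of the assumptions.

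\begin{definition}\label{regular}
The class $\cP_k$ is \emph{regular} if the following hold for large $n$, uniformly in $\theta\in\Theta$.
\begin{itemize}
\item[(A1)] There are $K,\delta>0$ such that $d_n(\theta,t)\le K\|t-\theta\|^2$ for $t\in\Theta\cap B(\theta,\delta)$.
\item[(A2)] For each $\eta>0$ there is $R>0$ such that $P_\theta(\|\hat\theta-\theta\|>R/\sqrt n)\le\eta$.
\item[(A3)] For each $R>0$ we have $\mu_n(B(\theta,R/\sqrt n))=O(1)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem}
Under the assumptions of \cite{YH} described above, $\cP_k$ is regular.
\end{lemma}

\begin{proof}
The score has mean zero, so Taylor's formula gives $d_n(\theta,\theta+h)=\frac12h^\top I_n(\theta)h+O(\|h\|^3)$, and (A1) follows. The Gaussian law in the central limit theorem has covariance $O(1/n)$, which gives (A2). By \eqref{clt}, $g(t,t)=O(n^{k/2})$. Integrating over a ball of volume $O(n^{-k/2})$ gives (A3).
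\end{proof}

\begin{theorem}\label{th1}
If $\cP_k$ is regular and $n\epsilon^2\asymp1$, then
\[
C_n(\cP_k)\asymp m_n(\epsilon:\cP_k)\asymp n^{k/2}.
\]
In particular, $\log C_n(\cP_k)=\log m_n(1/\sqrt n:\cP_k)+O(1)$.
\end{theorem}

See Appendix A for the proof. Dividing $\log m_n=\frac k2\log n+O(1)$ by $\log(1/\epsilon)=\frac12\log n+O(1)$ gives the value of Ddim.

\begin{theorem}\label{th2}
If $\cP_k$ is regular, then $\Ddim(\cP_k)=k$.
\end{theorem}

\subsection{Scope of the Regularity Condition}

The two propositions in this subsection are not used in the proofs of the theorems.

Formula \eqref{clt} is an idealization: $\hat\theta$ has no density when the data are discrete, and it may fall on the boundary of $\Theta$ with positive probability. Regularity can be verified directly in such cases.

\begin{proposition}\label{examples}
Let $\Theta$ be compact. Suppose that $p_\theta$ is defined on a neighborhood of $\Theta$, and that the Hessian of $\log p_\theta(\x)$ there has all eigenvalues at least $-nM$, for a constant $M>0$ and all $\x$. Then {\rm(A1)} and {\rm(A3)} hold. Moreover, an i.i.d.\ minimal exponential family satisfies {\rm(A1)--(A3)} whenever $\Theta$ is a compact subset of the interior of its natural parameter space.
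\end{proposition}

If instead \eqref{clt} is taken at face value, even up to constant factors, no global bound on the eigenvalues is needed.

\begin{proposition}\label{noeigen}
Suppose that $g(t,\theta)\asymp\phi_\theta(t)$ uniformly on $\Theta\times\Theta$, and that $\int_\Theta|I_n|^{1/2}\asymp1$. Suppose also that {\rm(A1)} and $|I_n|\gtrsim1$ hold on some ball in $\Theta$. Then the conclusions of Theorems~\ref{th1} and~\ref{th2} hold, and $\cP_k$ may replace a regular class in Theorem~\ref{th3}.
\end{proposition}

The integral here is the one in Rissanen's expansion, so its finiteness is also required in \cite{YH}.

\section{Relation of Ddim to MDL Learning}

Fix a family $\cF=\{\cP_1,\dots,\cP_s\}$. Given $\x$, the \emph{MDL learning algorithm} picks a class $\hat\cP\in\cF$ that maximizes $p_{\rm NML}(\x;\cP)$, with ties broken by any fixed rule. It returns $\hat p=p_{\rm NML}(\cdot\,;\hat\cP)$. Its error is measured by the Bhattacharyya distance
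\[
d_B^{(n)}(q,p)=-\frac1n\log\sum_{\bm y}\sqrt{q(\bm y)p(\bm y)}.
\]

\begin{theorem}\label{th3}
Let $\x$ be drawn from $p^*\in\cP^*\in\cF$, where $\cP^*$ is regular. Then, uniformly in $\epsilon>0$ and $p^*\in\cP^*$,
\begin{equation}\label{tail}
\operatorname{Prob}\big[d_B^{(n)}(\hat p,p^*)>\epsilon\big]
=O\big(n^{\Ddim(\cP^*)/4}e^{-n\epsilon}\big).
\end{equation}
If $\cP^*$ is drawn from a prior $\pi$ on the regular classes of $\cF$, and $p^*$ is any member of $\cP^*$, then
\begin{equation}\label{mean}
E_{\cP^*}E_{\x\sim p^*}\big[d_B^{(n)}(\hat p,p^*)\big]
\le\frac{\Ddim(\cF^\odot)\log n}{4n}+O\Big(\frac1n\Big)
=O\Big(\frac{\Ddim(\cF^\odot)\log n}{n}\Big).
\end{equation}
\end{theorem}

See Appendix B for the proof. By Lemma~\ref{lem}, this gives both assertions of Theorem~3 in \cite{YH}. Nothing is required of the competing classes except that their NML distributions exist.

\section{Conclusion}

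We have derived the convergence theorem of Yamanishi and Hirai from four elementary inequalities. Three of them form the cycle \eqref{cycle} and give $C_n\asymp n^{\Ddim/2}$. The fourth bounds the probability of selecting a candidate and yields both rates. The argument determines $\log C_n$ only up to $O(1)$. It does not recover the constant term of Rissanen's expansion, and it shows that this term is not needed for the theorem.

\appendix

\section{Proof of Theorem 1}

Let $c$ be a constant with $n\epsilon^2\le c$, and put $\eta=e^{-2c}/5$. Take $R$ from (A2), and set
\[
r=R/\sqrt n,\qquad A_\theta=\{\x:\|\hat\theta(\x)-\theta\|\le r\}.
\]
For large $n$ we have $P_\theta(A_\theta)\ge1-\eta\ge\frac12$ for all $\theta$. If $\|\theta-t\|>2r$, the events $A_\theta$ and $A_t$ are disjoint.

\medskip\noindent
\emph{Packing: $n^{k/2}\lesssim C_n$.} If $\theta_1,\dots,\theta_N\in\Theta$ are pairwise more than $2r$ apart, then
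\[
C_n\ge\sum_{i=1}^N\sum_{\x\in A_{\theta_i}}p_{\theta_i}(\x)\ge\frac N2 .
\]
A grid in a fixed cube inside $\Theta$ provides $N\asymp r^{-k}\asymp n^{k/2}$ such points. Since $C_n<\infty$, the same inequality shows that $\Theta$ is bounded.

\medskip\noindent
\emph{Testing: $C_n\lesssim m_n$.} Let $\|\theta-t\|>2r$. Then $a=P_\theta(A_\theta)\ge\frac12$, while $b=P_t(A_\theta)\le\eta$ by disjointness. The log-sum inequality gives
\[
n\,d_n(\theta,t)\ge a\log\frac ab+(1-a)\log\frac{1-a}{1-b}
\ge\frac12\log\frac1\eta-\log2>c ,
\]
where we used that binary entropy is at most $\log 2$. Hence $D_\epsilon(\theta)\subset B(\theta,2r)$. By (A3), every term on the right of \eqref{admissible} is $O(1)$, so $C_n\lesssim m_n$.

\medskip\noindent
\emph{Covering: $m_n\lesssim n^{k/2}$.} Tile $\mathbb R^k$ with cubes of diameter $\epsilon/\sqrt K$. Since $\Theta$ is bounded, $O(\epsilon^{-k})=O(n^{k/2})$ of them meet $\Theta$. Let $S$ contain one point of $\Theta$ from each. By (A1), the balls $D_\epsilon(\theta)$ with $\theta\in S$ cover $\Theta$ for large $n$. Their weights therefore add up to at least $\mu_n(\Theta)=C_n$, which is \eqref{admissible}.

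\medskip
This closes the cycle \eqref{cycle}. \qed

\section{Proof of Theorem 3}

Put $C=C_n(\cP^*)$ and $q_j=p_{\rm NML}(\cdot\,;\cP_j)$. The distances $\delta_j=d_B^{(n)}(q_j,p^*)$ do not depend on the sample. Let $E_j$ be the event that $\cP_j$ is selected, and let $w_j$ be its probability. On $E_j$ we have $p^*\le C\,p_{\rm NML}(\cdot\,;\cP^*)\le Cq_j$, so
\begin{equation}\label{key}
w_j=\sum_{\x\in E_j}p^*(\x)\le\sum_{\x}\sqrt{p^*(\x)\,Cq_j(\x)}=\sqrt C\,e^{-n\delta_j}.
\end{equation}
Summing over those $j$ with $\delta_j>\epsilon$ gives
\[
\operatorname{Prob}\big[d_B^{(n)}(\hat p,p^*)>\epsilon\big]\le s\sqrt C\,e^{-n\epsilon}.
\]
Taking logarithms in \eqref{key} and averaging over those $j$ with $w_j>0$ gives
\[
n\,E\big[d_B^{(n)}(\hat p,p^*)\big]=\sum_jw_j\,n\delta_j
\le\log\sqrt C+\sum_jw_j\log\frac1{w_j}\le\log\big(s\sqrt C\big).
\]
By Theorems~\ref{th1} and~\ref{th2}, $\sqrt C\asymp n^{\Ddim(\cP^*)/4}$. The first bound is thus \eqref{tail}. The second is $\frac14\Ddim(\cP^*)\log n+O(1)$, and averaging it over $\pi$ gives the inequality in \eqref{mean}. The term $O(1/n)$ is absorbed because $\Ddim(\cF^\odot)\ge1$. \qed

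\section{Proofs of Propositions 1 and 2}

\begin{proof}[Proof of Proposition~\ref{examples}]
The function $f(t)=\log p_t(\x)+\frac{nM}2\|t-\theta\|^2$ is convex on a ball about $\theta$ whose radius does not depend on $\theta\in\Theta$. Taking expectations in $2f(\theta)\le f(\theta+h)+f(\theta-h)$ gives
\[
d_n(\theta,\theta+h)+d_n(\theta,\theta-h)\le M\|h\|^2 .
\]
Both terms are nonnegative, so (A1) holds. On the cube $\theta+[-R/\sqrt n,R/\sqrt n]^k$, the function $f$ is largest at one of the $2^k$ vertices $v$. Hence $p_t(\x)\le e^{MkR^2/2}\sum_vp_v(\x)$ throughout the cube. Substituting in \eqref{weight} gives $\mu_n(B(\theta,R/\sqrt n))\le2^ke^{MkR^2/2}$, which is (A3).

For an exponential family, $n^{-1}\log p_t(\x)=t^\top\bar T-\psi(t)$ up to a term free of $t$, where $\bar T$ is the sample mean of the sufficient statistic. Near the convex hull of $\Theta$, the eigenvalues of $\nabla^2\psi$ lie in an interval $[\lambda,M]$ with $\lambda>0$, so the first part applies. Put $h=\hat\theta-\theta$ and $Z=\bar T-\nabla\psi(\theta)$. From $p_{\hat\theta}\ge p_\theta$ we get $h^\top Z\ge\lambda\|h\|^2/2$, and thus $\|h\|\le2\|Z\|/\lambda$. Since $E_\theta\|Z\|^2\le kM/n$, Chebyshev's inequality gives (A2).
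\end{proof}

\begin{proof}[Proof of Proposition~\ref{noeigen}]
Integrating $g(t,t)$ gives $C_n\asymp n^{k/2}$. For $\theta$ near the center of the given ball, $D_\epsilon(\theta)$ contains $B(\theta,\epsilon/\sqrt K)$ and so has weight $\gtrsim n^{k/2}\epsilon^k\asymp1$. Overlaps are allowed in \eqref{admissible}, so $O(C_n)$ such centers suffice. Thus $m_n\lesssim C_n$.

Conversely, let $\theta\in\Theta$ and $t\in D_\epsilon(\theta)$. Jensen's inequality, followed by the Cauchy--Schwarz inequality conditionally on $\hat\theta$, gives
\[
e^{-n\epsilon^2/2}\le\sum_{\x}\sqrt{p_\theta(\x)p_t(\x)}
\le\int_\Theta\sqrt{g(u,\theta)g(u,t)}\,du
\lesssim\int_{\mathbb R^k}\sqrt{\phi_\theta\phi_t}.
\]
Choose affine coordinates in which $\phi_\theta$ is standard normal and $\phi_t$ has independent components with means $t_j$ and variances $\sigma_j^2$. The last integral equals
\[
\prod_{j=1}^k\Big(\frac{2\sigma_j}{1+\sigma_j^2}\Big)^{1/2}\exp\Big(-\frac{t_j^2}{4(1+\sigma_j^2)}\Big).
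\]
Every factor is at most $1$, so every factor is bounded away from $0$. Hence $\sigma_j\asymp1$ and $t_j=O(1)$, and the affine-invariant ratio $\phi_t(t)/\phi_\theta(t)=\prod_j\sigma_j^{-1}e^{t_j^2/2}$ is $O(1)$. It follows that $\mu_n(D_\epsilon(\theta))\lesssim\int\phi_\theta=1$, so $C_n\lesssim m_n$.

This is the conclusion of Theorem~\ref{th1}, and Theorems~\ref{th2} and~\ref{th3} use regularity only through it.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BC} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37 (1991), 1034--1054.
\bibitem{BK} W.~D. Brinda and J.~M. Klusowski. Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties. arXiv:1712.10087.
\bibitem{CT} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{Kailath} T. Kailath. The divergence and Bhattacharyya distance measures in signal selection. \emph{IEEE Trans. Commun. Technol.} 15 (1967), 52--60.
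\bibitem{Li} J.~Q. Li. \emph{Estimation of Mixture Models}. Ph.D. thesis, Yale University, 1999.
\bibitem{Mourtada} J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.
\bibitem{MBP} I.~J. Myung, V. Balasubramanian and M.~A. Pitt. Counting probability distributions: differential geometry and model selection. \emph{Proc. Natl. Acad. Sci. USA} 97 (2000), 11170--11175.
\bibitem{Nembe} J. Nemb\'e. Minimum description length estimation for stochastic processes: resolvability on path space. arXiv:2612.45173.
\bibitem{OH} M. Opper and D. Haussler. Worst case prediction over sequences under log loss. In \emph{The Mathematics of Information Coding, Extraction and Distribution}. Springer, 1999.
\bibitem{R86} J. Rissanen. Stochastic complexity and modeling. \emph{Ann. Statist.} 14 (1986), 1080--1100.
\bibitem{R96} J. Rissanen. Fisher information and stochastic complexity. \emph{IEEE Trans. Inform. Theory} 42 (1996), 40--47.
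\bibitem{R12} J. Rissanen. \emph{Optimal Estimation of Parameters}. Cambridge University Press, 2012.
\bibitem{Shtarkov} Yu.~M. Shtarkov. Universal sequential coding of single messages. \emph{Probl. Inform. Transm.} 23 (1987), no.~3.
\bibitem{SFY} A. Suzuki, K. Fukuzawa and K. Yamanishi. Foundation of calculating normalized maximum likelihood for continuous probability models. arXiv:2409.08387.
\bibitem{Y92} K. Yamanishi. A learning criterion for stochastic rules. \emph{Machine Learning} 9 (1992), 165--203.
\bibitem{Y19} K. Yamanishi. Descriptive dimensionality and its characterization of MDL-based learning and change detection. arXiv:1910.11540.
\bibitem{YH} K. Yamanishi and S. Hirai. Detecting signs of model change with continuous model selection based on descriptive dimensionality. arXiv:2302.12127.
\bibitem{Zhang} T. Zhang. From $\epsilon$-entropy to KL-entropy: analysis of minimum information complexity density estimation. \emph{Ann. Statist.} 34 (2006), 2180--2210.
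\end{thebibliography}

\end{document}
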